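# A finite length theorem for the proximal method with non-radial perturbations on piecewise Riemannian spaces with curvature bounded above

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a complete geodesic CAT(1) space which is a finite union of Riemannian cells, we show that the proximal point algorithm for a proper lower semicontinuous convex function generates a sequence of finite length, provided that the sublevel sets of the perturbations have uniformly bounded eccentricity. The perturbations need not be radial, continuous or convex, and they may change at every step. If they are bounded by a fixed multiple of the squared distance and the step sizes are not summable, then the limit is a minimizer. The same holds on $\mathbb R^m$ when a minimizer exists. For convex functions on $\mathbb R^m$ having a minimizer, our method also removes the Kurdyka–Łojasiewicz hypothesis from the convergence theorem of Attouch, Bolte and Svaiter. On an infinite-dimensional compact CAT(1) space, even Δ-convergence can fail.

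## 1 Introduction

The proximal point algorithm of Martinet [23] and Rockafellar [25] minimizes a proper lower semicontinuous convex function $f$ on a Hilbert space by the iteration

$$x_{n+1}=\operatorname*{argmin}_{y}\Big\{f(y)+\frac1{2\lambda_n}\|y-x_n\|^2\Big\}.$$

Bačák [3] carried it over to complete CAT(0) spaces. Kimura and Kohsaka [18] and Espínola and Nicolae [16] treated admissible complete CAT(1) spaces. On the latter spaces, Kajimura and Kimura [17] allowed any perturbation $\varphi(\cos d(y,x_n))$, where $\varphi$ is strictly decreasing, $\varphi(1)=0$, and $\varphi'$ satisfies continuity and monotonicity conditions. Assuming that the resolvents are single-valued, that $f$ has a minimizer and that $\sum_n\lambda_n=\infty$, they obtained two conclusions:

- $f(x_{n+1})-\min f=O(1/\sum_{k=1}^n\lambda_k)$;
- $\{x_n\}$ is Δ-convergent to a minimizer.

All these perturbations are radial, that is, functions of the distance. This makes the resolvents quasi-nonexpansive, and convergence is deduced from that property. It is natural to ask how general the perturbation can be once radiality is given up.

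The existing convergence theorems for non-radial perturbations use some other structure. It may be a Bregman-type three-point inequality [2, 10], a summability condition on the variation of the metric [11], or the Kurdyka–Łojasiewicz inequality for $f$ [1, 8]. That inequality can fail for convex functions in the plane [6]. Moreover, several classical descent methods can diverge on smooth convex functions in the plane [7].

In this paper, we show that none of these structures is needed in finite dimension. We consider

$$x_{n+1}\in\operatorname*{argmin}_{y\in X}\Big\{f(y)+\frac1{\lambda_n}c_n(y,x_n)\Big\},\tag{1.1}$$

where $c_n\ge0$, $c_n(x,x)=0$, and, for some fixed $\delta\in\,]0,1]$,

$$d(z,x)<\delta\, d(y,x)\quad\Longrightarrow\quad c_n(z,x)<c_n(y,x).\tag{1.2}$$

Suppose that $X$ is a complete geodesic CAT(1) space and the sequence stays in a finite union of Riemannian cells, or that $X=\mathbb R^m$ and $f$ has a minimizer. The first alternative covers bounded sequences in CAT(1) manifolds and in locally finite CAT(1) polyhedral complexes. Under either alternative, we prove the following for a proper lower semicontinuous convex function $f$.

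- The sequence (1.1) has finite length. If $c_n\le b\,d^2$ and $\sum_n\lambda_n=\infty$, it converges to a minimizer, with the rate above for the values (Theorem 4.1).
- Every sequence satisfying the sufficient decrease and relative error conditions of Attouch, Bolte and Svaiter [1] has finite length and converges to a minimizer (Theorem 4.2).

As an application, the iterates of the block coordinate proximal gradient method converge for convex composite problems on $\mathbb R^m$ having a solution. The metrics may vary arbitrarily between suitable fixed bounds (Corollary 4.3). Rates for the function values of block methods are known [5]. To our knowledge, convergence of the iterates in this generality has required an additional hypothesis such as those above.

The closest earlier results concern self-contracted sequences, which satisfy $d(x_j,x_l)\le d(x_k,x_l)$ for $k\le j\le l$. The classical proximal sequence is of this kind. Bounded self-contracted curves have finite length in Euclidean spaces [22, 12], Riemannian manifolds [14], finite-dimensional normed spaces [26], and some singular spaces [24, 21]. A relaxation by a small constant depending on the dimension is treated in [13]. These results do not apply to (1.1), because $\delta$ may be arbitrarily small and a step may then move away from later terms of the sequence.

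Our main tool is Lemma 3.1, a length estimate for sequences which cross a nested family of convex sets at a definite angle. Its proof averages a modified support function over all directions, an idea due to Manselli and Pucci [22]. It combines this with an induction on the dimension; different inductions on the dimension occur in [4, 26]. Our constants are very large, and we do not treat arbitrary finite-dimensional CAT(1) spaces.

## 2 Preliminaries

Throughout, $X$ is a complete CAT(1) space in which any two points are joined by a geodesic; see [9]. This includes complete CAT(0) spaces, and also admissible complete CAT(1) spaces, in which all distances are less than $\pi/2$. Other upper curvature bounds reduce to this case by rescaling.

A subset of $X$ is convex if it contains every geodesic joining two of its points. A function $f\colon X\to\,]-\infty,\infty]$ is convex if it is convex along every geodesic, and quasi-convex if all its sublevel sets $\{f\le t\}$ are convex. The length of a sequence $\{x_k\}$ is $\sum_kd(x_k,x_{k+1})$. A sequence of finite length converges.

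A *cell* is a subset of $X$ isometric to $\overline\Omega$, where $\Omega$ is a relatively compact open subset of a smooth Riemannian manifold and any two points of $\Omega$ are joined by a minimizing geodesic lying in $\Omega$. A subset of $X$ is *piecewise Riemannian* if it is a finite union of cells. The cells may have different dimensions and may overlap in any way.

If $X$ is a Riemannian manifold, every bounded set is covered by finitely many small convex balls, which are cells. If $X$ is a locally finite spherical, Euclidean or hyperbolic polyhedral complex, small convex polytopes in its faces serve the same purpose.

A *perturbation* is a function $c\colon X\times X\to[0,\infty[$ with $c(x,x)=0$ for all $x$. It is *$\delta$-round* if it satisfies (1.2). This is the case whenever

$$\psi(\delta d(y,x))\le c(y,x)\le\psi(d(y,x))$$

for some strictly increasing $\psi$. The following are examples.

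- The perturbations of [17] are $1$-round.
- If $a\,d^2\le c\le b\,d^2$ with $0<a\le b$, then $c$ is $\sqrt{a/b}$-round.
- Every positive power of a norm on $\mathbb R^m$ is $\delta$-round for some $\delta$. For anisotropic perturbations, see also [20].

For a nonempty closed convex set $C\subset X$, put

$$u_C(x)=\sin\min\{d(x,C),\pi/2\}.$$

This function is $1$-Lipschitz, and $0\le u_C\le d(\cdot,C)$. We recall a well-known property.

**Lemma 2.1.** *Let $\gamma\colon[0,\ell]\to X$ be a unit speed geodesic with $0<\ell<\pi$. Then, for $t\in[0,\ell]$,*

$$u_C(\gamma(t))\sin\ell\le u_C(\gamma(0))\sin(\ell-t)+u_C(\gamma(\ell))\sin t.$$

*Proof.* The Euclidean cone over $X$ is a CAT(0) space [9, Theorem II.3.14], and the cone over $C$ is convex in it. The distance from this subcone is therefore convex and positively homogeneous. Its value at $(x,1)$ is $u_C(x)$. The cone over $\gamma$ is a flat sector, in which

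$$(\gamma(t),1)=\frac{\sin(\ell-t)}{\sin\ell}(\gamma(0),1)+\frac{\sin t}{\sin\ell}(\gamma(\ell),1).$$

The inequality follows. □

## 3 Properties of transversal sequences

Let $\delta\in\,]0,1]$. We say that $x_1,\dots,x_{N+1}\in X$ is *$\delta$-transversal* to closed convex sets $C_1\supset\dots\supset C_{N+1}$ if $x_k\in C_k$ for all $k$ and

$$d(x_k,C_{k+1})\ge\delta\,d(x_k,x_{k+1})\qquad(1\le k\le N).$$

We shall bound the length of such sequences. The following lemma is the main step. Suppose that each point is cut off from the later ones by a margin proportional to its step. The lemma says that some point is then cut off by a margin proportional to the *whole* length. A small error is allowed, both for the induction and to absorb curvature.

**Lemma 3.1.** *For every integer $m\ge0$ and every $\delta\in\,]0,1]$, there exists $\varepsilon=\varepsilon(m,\delta)\in\,]0,\delta/2]$ with the following property. For $1\le k\le N$, let $z_k,\nu_k\in\mathbb R^m$ with $\|\nu_k\|\le1$, and let $s_k\ge0$. Put*

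$$\ell_k=s_1+\dots+s_{k-1},\qquad A_k(z)=\delta s_k+\langle\nu_k,z-z_k\rangle .$$

*Suppose that $\|z_{k+1}-z_k\|\le s_k$ for $k<N$, and that*

$$A_k(z_j)\le\varepsilon(\ell_j-\ell_k)\qquad(1\le k<j\le N).\tag{3.1}$$

*Then $A_k(z_t)\ge\varepsilon\,\ell_{N+1}$ for some $t\le k$.*

*Proof.* We use induction on $m$. For $m=0$, take $\varepsilon=\delta/2$. Then (3.1) with $j=k+1$ gives $s_k=0$ for $k<N$. Hence $A_N(z_N)=\delta\ell_{N+1}$.

Let $m\ge1$, and put

$$\beta=\frac{\varepsilon(m-1,\delta)}4,\qquad\theta=\frac1{m!}\Big(\frac{\beta^2}8\Big)^m,\qquad\varepsilon=\frac{\theta\beta}{16}.$$

Write $L=\ell_{N+1}$ and $V=\max_{t\le k}A_k(z_t)$. We may assume $L>0$. For an interval $J$ of indices, put $s(J)=\sum_{k\in J}s_k$.

*Step 1: flat intervals.* Call $J$ *flat* if there is a unit vector $e$ with $|\langle\nu_k,e\rangle|\le\beta$ for all $k\in J$. Let $J$ be flat and nonempty, and project all $z_k$ and $\nu_k$ with $k\in J$ orthogonally onto $e^\perp$. This changes $A_k(z_j)$ by at most $\beta|\ell_j-\ell_k|$. Since $\varepsilon+\beta\le4\beta$, the projected data satisfy the hypotheses in dimension $m-1$. Returning to the original data, we obtain

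$$A_k(z_t)\ge3\beta s(J)\quad\text{for some }t\le k\text{ in }J.\tag{3.2}$$

*Step 2: blocks.* Starting from the index $1$, cut $\{1,\dots,N\}$ into consecutive *blocks*, ending each block as soon as it is not flat. A flat, possibly empty, remainder is left at the end.

Every block $J$ contains indices $t^*\le k^*$ such that

$$A_{k^*}(z_{t^*})\ge\beta s(J).\tag{3.3}$$

Indeed, let $j$ be the last index of $J$. If $s_j\ge s(J)/2$, take $t^*=k^*=j$. Otherwise apply (3.2) to the flat interval $J\setminus\{j\}$.

Since $J$ is not flat, we can successively choose $m$ of the vectors $\nu_k$, $k\in J$, each at distance more than $\beta$ from the linear span of those already chosen. Hence

$$P_J=\operatorname{conv}\big(\{0\}\cup\{\nu_k:k\in J\}\big)$$

has volume at least $\beta^m/m!$. Let $B$ be the closed unit ball of $\mathbb R^m$, whose volume is at most $2^m$. Then

$$G_J=\Big(1-\frac\beta4\Big)\nu_{k^*}+\frac\beta4P_J$$

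is a subset of $B$ with $\operatorname{vol}G_J\ge\theta\operatorname{vol}B$.

*Step 3: a potential.* For $1\le a\le N+1$, $1\le t\le N$ and $v\in B$, define

$$W_a(t)=\max\Big(\{0\}\cup\{A_k(z_t)-\varepsilon(\ell_a-\ell_k):k<a\}\Big),$$

$$\Phi_a(v)=\min_{1\le t\le N}\big(W_a(t)-\langle v,z_t\rangle\big).$$

Let $J=\{a,\dots,b-1\}$ be a block. The definition gives $W_b\ge W_a-\varepsilon s(J)$, and so

$$\Phi_b(v)-\Phi_a(v)\ge-\varepsilon s(J)\qquad(v\in B).\tag{3.4}$$

We improve this estimate on $G_J$. Each $v\in G_J$ can be written as $v=\sum_{k\in J}\alpha_k\nu_k$, where $\alpha_k\ge0$, $\sum\alpha_k\le1$ and $\alpha_{k^*}\ge1-\beta/4$. For every $t$,

$$W_b(t)\ge\sum_{k\in J}\alpha_kA_k(z_t)-\varepsilon s(J).$$

The function $z\mapsto\sum_{k\in J}\alpha_kA_k(z)-\langle v,z\rangle$ is constant. Evaluating it at $z_{t^*}$, we get

$$\Phi_b(v)\ge\sum_{k\in J}\alpha_kA_k(z_{t^*})-\langle v,z_{t^*}\rangle-\varepsilon s(J).$$

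On the other hand, $t^*\ge a$, so (3.1) gives $W_a(t^*)\le\varepsilon(\ell_{t^*}-\ell_a)\le\varepsilon s(J)$. Thus

$$\Phi_a(v)\le\varepsilon s(J)-\langle v,z_{t^*}\rangle .$$

For all $k\in J$, we have $A_k(z_{t^*})\ge-\|z_{t^*}-z_k\|\ge-s(J)$. Together with (3.3), these inequalities yield

$$\Phi_b(v)-\Phi_a(v)\ge\Big(\Big(1-\frac\beta4\Big)\beta-\frac\beta4-2\varepsilon\Big)s(J)\ge\Big(\frac\beta2-2\varepsilon\Big)s(J)\qquad(v\in G_J).\tag{3.5}$$

By (3.4) and (3.5), the mean value of $\Phi_b-\Phi_a$ over $B$ is at least

$$\Big(\frac{\theta\beta}2-2\varepsilon\Big)s(J)=6\varepsilon s(J).$$

*Step 4: summation.* Let $q$ be the index following the last block, with $q=1$ if there is no block. Summing over the blocks, we see that the mean value of $\Phi_q-\Phi_1$ is at least $6\varepsilon\ell_q$. Since $W_1=0$, and since $A_k(z_t)\le\varepsilon L$ for $t>k$, we also have

$$\Phi_q-\Phi_1\le\max_tW_q(t)\le\max\{V,\varepsilon L\}.$$

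If $\ell_q\ge L/2$, it follows that $V\ge3\varepsilon L$. Otherwise the flat remainder $J$ satisfies $s(J)>L/2$, and (3.2) gives $V\ge3\beta L/2\ge\varepsilon L$. □

To use this lemma on a singular space, we need finitely many functions whose linear combinations support every $u_C$ up to a quadratic error.

**Lemma 3.2.** *Let $Y\subset X$ be piecewise Riemannian. There exist an integer $m$, a constant $K\ge1$ and a $1$-Lipschitz map $F\colon Y\to\mathbb R^m$ with the following property. For every nonempty closed convex set $C\subset X$ and every $x\in Y$, there is $\nu\in\mathbb R^m$ with $\|\nu\|\le1$ such that*

$$u_C(z)\ge u_C(x)+K\langle\nu,F(z)-F(x)\rangle-Kd(x,z)^2\qquad(z\in Y).$$

*Proof.* Write $u=u_C$. The constants $K_i$ below do not depend on $C$ or $x$. Let $\sigma=\overline\Omega$ be one of the cells of $Y$, and let $\chi$ be a smooth embedding of its ambient manifold into a Euclidean space.

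Suppose first that $u|_\Omega$ is differentiable at $x\in\Omega$. Let $z\in\Omega$ with $0<\ell=d(x,z)\le1$, and let $e$ be the initial unit vector of the minimizing geodesic from $x$ to $z$ in $\Omega$. Differentiating the inequality of Lemma 2.1 at $t=0$, and using $0\le u\le1$ and $\|du_x\|\le1$, we get

$$u(z)\ge u(x)\cos\ell+du_x(e)\sin\ell\ge u(x)+\ell\,du_x(e)-\ell^2 .$$

By compactness of $\sigma$, we can write $du_x=\langle\xi,d\chi_x(\cdot)\rangle$ with $\|\xi\|\le K_1$, and we have $\|\chi(z)-\chi(x)-\ell\,d\chi_x(e)\|\le K_1\ell^2$. Hence

$$u(z)\ge u(x)+\langle\xi,\chi(z)-\chi(x)\rangle-K_2d(x,z)^2.\tag{3.6}$$

Since $u$ and $\chi$ are bounded on $\sigma$, this also holds for $\ell>1$ after enlarging $K_2$. By Rademacher's theorem, the points of differentiability are dense in $\sigma$. Passing to limits, we find for every $x\in\sigma$ a vector $\xi$ with $\|\xi\|\le K_1$ such that (3.6) holds for all $z\in\sigma$.

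Extend $\chi|_\sigma$, coordinate by coordinate, to a $K_3$-Lipschitz map $\chi_\sigma$ on $Y$. Let $x\in\sigma$ and $z\in Y$, and let $z'$ be a nearest point to $z$ in $\sigma$. Then $d(x,z')\le2d(x,z)$ and $u(z)\ge u(z')-d(z,\sigma)$. Applying (3.6) to $z'$, we obtain

$$u(z)\ge u(x)+\langle\xi,\chi_\sigma(z)-\chi_\sigma(x)\rangle-(1+K_1K_3)\big(d(z,\sigma)-d(x,\sigma)\big)-4K_2d(x,z)^2,$$

where we used $d(x,\sigma)=0$. It remains to take as $F$ a small positive multiple of the map $z\mapsto(\chi_\sigma(z),d(z,\sigma))_\sigma$, with $\sigma$ running over the cells of $Y$, and to take $K$ large. □

**Theorem 3.3.** *Let $Y\subset X$ be piecewise Riemannian and let $\delta\in\,]0,1]$. There is a constant $\Lambda(Y,\delta)$ which bounds the length of every $\delta$-transversal sequence contained in $Y$.*

*Proof.* Take $m$, $K$ and $F$ from Lemma 3.2, and put $\varepsilon=\varepsilon(m,\delta/(2K))$. Let $x_1,\dots,x_{N+1}\in Y$ be $\delta$-transversal to $C_1\supset\dots\supset C_{N+1}$, and put $s_k=d(x_k,x_{k+1})$.

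Consider an interval $J=\{a,\dots,b-1\}$ with $L=s(J)\le\varepsilon/2$. We claim that

$$d(x_t,C_b)\ge\varepsilon L/2\quad\text{for some }t\in J.\tag{3.7}$$

For $k\in J$, put $z_k=F(x_k)$ and $u_k=u_{C_{k+1}}$. Let $\nu_k$ be the vector given by Lemma 3.2 for $C_{k+1}$ and $x_k$. We have $u_k(x_k)\ge\sin(\delta s_k)\ge\delta s_k/2$. Therefore the functions

$$A_k(z)=\frac{\delta}{2K}s_k+\langle\nu_k,z-z_k\rangle$$

satisfy

$$A_k(z_j)\le u_k(x_j)+d(x_k,x_j)^2\qquad(j,k\in J).$$

If $j>k$, then $u_k(x_j)=0$ and $d(x_k,x_j)^2\le L(\ell_j-\ell_k)$, so (3.1) holds. Lemma 3.1 gives $t\le k$ in $J$ such that

$$\varepsilon L\le u_k(x_t)+L^2\le d(x_t,C_b)+\varepsilon L/2 .$$

This proves (3.7).

Put $r=\varepsilon/4$. Cut $\{1,\dots,N\}$ into consecutive intervals, ending each one as soon as $s(J)\ge r$. The remainder has length less than $r$. Each interval $J=\{a,\dots,b-1\}$ so obtained contains an index $t$ with $d(x_t,C_b)\ge\varepsilon r/2$. If $s_{b-1}\ge r$, this follows from transversality with $t=b-1$. Otherwise $r\le s(J)<2r$, and it follows from (3.7).

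All terms with index at least $b$ belong to $C_b$. Hence the selected points are at mutual distances at least $\varepsilon r/2$. Since $Y$ is compact, their number is bounded by some $M=M(Y,\delta)$. The length of the sequence is thus at most $M(r+\operatorname{diam}Y)+r$. □

In Euclidean space, no boundedness assumption is necessary.

**Theorem 3.4.** *For every $m$ and $\delta\in\,]0,1]$, there is a constant $\Lambda(m,\delta)$ such that, whenever $x_1,\dots,x_{N+1}\in\mathbb R^m$ is $\delta$-transversal to $C_1\supset\dots\supset C_{N+1}$,*

$$\sum_{k=1}^N\|x_{k+1}-x_k\|\le\Lambda(m,\delta)\,d(x_1,C_{N+1}).$$

*Proof.* Put $\varepsilon=\varepsilon(m,\delta)$, $z_k=x_k$ and $s_k=\|x_{k+1}-x_k\|$. If $s_k>0$, let $\nu_k$ be the unit vector pointing to $x_k$ from its projection onto $C_{k+1}$. Otherwise let $\nu_k=0$. Then $A_k\le0$ on $C_{k+1}$, and hence $A_k\le d(\cdot,C_{k+1})$ everywhere. Lemma 3.1 shows that

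$$\max_{a\le t<b}d(x_t,C_b)\ge\varepsilon(\ell_b-\ell_a)\qquad(a<b).\tag{3.8}$$

Let $p$ be the projection of $x_1$ onto $C_{N+1}$, and put $r_k=\|x_1-p\|+\ell_k$. Then $\|x_k-p\|\le r_k$. Since $p\in C_{k+1}$, transversality gives $r_{k+1}\le(1+1/\delta)r_k$. In particular, we may assume $r_1>0$.

Put $a_0=1$. Let $a_i$ be the first index with $r_{a_i}\ge2r_{a_{i-1}}$, as long as such an index exists, and say that this defines $a_1,\dots,a_q$. By (3.8), there are indices $t_i$ with $a_{i-1}\le t_i<a_i$ and

$$d(x_{t_i},C_{a_i})\ge\varepsilon r_{a_i}/2 .$$

The vectors $w_i=(x_{t_i}-p)/r_{a_i}$ lie in the unit ball. For $j>i$, the point $p+r_{a_i}w_j$ lies on the segment from $p$ to $x_{t_j}$, and therefore in $C_{a_i}$. Thus $\|w_i-w_j\|\ge\varepsilon/2$. Comparing volumes, we get $q\le(1+4/\varepsilon)^m$.

Finally, $r_{a_i}\le(2+2/\delta)r_{a_{i-1}}$ and $r_{N+1}<2r_{a_q}$. Consequently $\ell_{N+1}\le2(2+2/\delta)^q\,r_1$. □

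## 4 The proximal point algorithm

In this section, we assume that the function $f$ and the sequence $\{x_n\}$ satisfy one of the following conditions:

- **(A)** $\{x_n\}$ is contained in a piecewise Riemannian subset $Y$ of $X$;
- **(B)** $X=\mathbb R^m$ and $\operatorname{argmin}f$ is nonempty.

If $X$ itself is piecewise Riemannian, then (A) is automatic. In that case $X$ is compact, so the sequence (1.1) exists from every starting point when $f$ is proper and $f$ and all $c_n(\cdot,x)$ are lower semicontinuous. We do not need the minimizer in (1.1) to be unique.

**Theorem 4.1.** *Let $f$ be a proper lower semicontinuous quasi-convex function on $X$. Let $\{c_n\}$ be $\delta$-round perturbations, with $\delta$ independent of $n$, and let $\lambda_n>0$. Suppose that $\{x_n\}$ satisfies (1.1) and either (A) or (B). Then the following hold.*

(i) *The sequence $\{x_n\}$ has finite length. The length is at most $\Lambda(Y,\delta)$ in case (A), and at most $\Lambda(m,\delta)\,d(x_1,\operatorname{argmin}f)$ in case (B).*

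(ii) *Suppose in addition that $f$ is convex and that $c_n\le b\,d^2$ for all $n$. For $p\in X$ with $f(p)<\infty$, put $D=\sup_kd(x_k,p)$. Then*

$$f(x_{n+1})-f(p)\le\frac{4bD^2}{\sum_{k=1}^n\lambda_k}.$$

*If also $\sum_n\lambda_n=\infty$, then $\{x_n\}$ converges to a minimizer of $f$.*

*Proof.* (i) Taking $y=x_n$ in (1.1) shows that $f(x_{n+1})\le f(x_n)$. Also, $f(x_{n+1})$ is finite because $f$ is proper. The sets $C_n=\{f\le f(x_n)\}$ are therefore closed, convex and decreasing, and they contain $\operatorname{argmin}f$.

If $z\in C_{n+1}$, then (1.1) implies $c_n(z,x_n)\ge c_n(x_{n+1},x_n)$. By (1.2), we get $d(z,x_n)\ge\delta d(x_{n+1},x_n)$. Every initial segment of $\{x_n\}$ is thus $\delta$-transversal, and Theorem 3.3 or Theorem 3.4 applies.

(ii) By (i), $D$ is finite. Put $e_n=f(x_n)-f(p)$, $E=bD^2$ and $\sigma_n=\sum_{k=1}^n\lambda_k$. Taking $y=p$ in (1.1) gives $e_2\le E/\lambda_1$. For $n\ge2$, taking $y$ on a geodesic from $x_n$ to $p$ gives

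$$e_{n+1}\le(1-t)e_n+\frac{t^2E}{\lambda_n}\qquad(0\le t\le1).$$

We solve this recursion as is usual for conditional gradient methods. If $e_n\le4E/\sigma_{n-1}$, then the choice $t=2\lambda_n/(\sigma_{n-1}+2\lambda_n)$ yields

$$e_{n+1}\le\frac{4E(\sigma_{n-1}+3\lambda_n)}{(\sigma_{n-1}+2\lambda_n)^2}\le\frac{4E}{\sigma_n}.$$

The estimate follows by induction. If $\sigma_n\to\infty$, lower semicontinuity gives $f(\lim_nx_n)\le f(p)$ for every $p$. □

The same argument reaches methods which solve no proximal subproblem exactly. Conditions (H1) and (H2) below are the sufficient decrease and relative error conditions of [1]. On $\mathbb R^m$, condition (H2) holds whenever $f$ has a subgradient at $x_{n+1}$ of norm at most $b\|x_{n+1}-x_n\|$.

**Theorem 4.2.** *Let $f$ be a proper lower semicontinuous convex function on $X$, and let $a,b>0$. Let $\{x_n\}$ satisfy $f(x_1)<\infty$ and, for all $n$,*

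$$f(x_{n+1})+a\,d(x_n,x_{n+1})^2\le f(x_n),\tag{H1}$$

$$f(x_{n+1})\le f(z)+b\,d(x_n,x_{n+1})\,d(x_{n+1},z)\qquad(z\in X).\tag{H2}$$

*If (A) or (B) holds, then $\{x_n\}$ has finite length and converges to a minimizer of $f$.*

*Proof.* Put $s_n=d(x_n,x_{n+1})$ and $\delta=\min\{1,a/(4b)\}$. Fix $N$. Let $k_1<\dots<k_r$ be those indices $k\in\{2,\dots,N\}$ for which $s_k>s_{k-1}/2$, and put $k_{r+1}=N+1$. At every other index, the step is at most half the preceding one. Hence

$$\sum_{n<k_1}s_n\le2s_1,\qquad S_i:=\sum_{k_i\le n<k_{i+1}}s_n\le2s_{k_i}.$$

Put $C_i=\{f\le f(x_{k_i})\}$. Let $k=k_i$ with $i\le r$, and let $z\in C_{i+1}$. Then $f(z)\le f(x_{k+1})$. By (H1) for $n=k$ and (H2) for $n=k-1$,

$$as_k^2\le f(x_k)-f(z)\le bs_{k-1}d(x_k,z)\le2bs_kd(x_k,z).$$

Since $s_k>0$, it follows that

$$d(x_{k_i},x_{k_{i+1}})\ge d(x_{k_i},C_{i+1})\ge\delta S_i\ge\delta\,d(x_{k_i},x_{k_{i+1}}).$$

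Thus $x_{k_1},\dots,x_{k_{r+1}}$ is $\delta$-transversal, and $\sum_iS_i$ is at most $1/\delta$ times its length. This length is at most $\Lambda(Y,\delta)$ in case (A), and at most $\Lambda(m,\delta)(2s_1+d(x_1,\operatorname{argmin}f))$ in case (B). Both bounds are independent of $N$, so $\sum_ns_n<\infty$.

Letting $n\to\infty$ in (H2) and using lower semicontinuity, we see that the limit minimizes $f$. □

We give one application. Split the coordinates of $\mathbb R^m$ into $q$ blocks, and let

$$f(x)=h(x)+\sum_{i=1}^qg_i(x^i).$$

Here $h$ is convex with $L$-Lipschitz gradient, and each $g_i$ is proper, lower semicontinuous and convex. To *update* the $i$th block of the current point $w$ means to replace $w^i$ by the minimizer of

$$y\mapsto g_i(y)+\langle\nabla_ih(w),y-w^i\rangle+\tfrac12\langle H(y-w^i),y-w^i\rangle,$$

where $H$ is a symmetric positive definite matrix.

**Corollary 4.3.** *Suppose that $f$ has a minimizer and that $f(x_1)<\infty$. Let $x_{n+1}$ be obtained from $x_n$ by updating each block once, in any order. At each update, let $H$ be any symmetric matrix with eigenvalues in a fixed interval $[\alpha,\alpha']$, where $\alpha>L/2$. Then $\{x_n\}$ has finite length and converges to a minimizer of $f$.*

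*Proof.* The new block $y$ satisfies

$$-\nabla_ih(w)-H(y-w^i)\in\partial g_i(y).$$

By the subgradient inequality and the descent lemma for $h$, the update decreases $f$ by at least $(\alpha-L/2)\|y-w^i\|^2$. Summing over the blocks gives (H1).

The vectors $\nabla_ih(x_{n+1})-\nabla_ih(w)-H(y-w^i)$, each taken at the update of the $i$th block, form a subgradient of $f$ at $x_{n+1}$. Since $\|x_{n+1}-w\|\le\|x_{n+1}-x_n\|$, its norm is at most $(\sqrt q\,L+\alpha')\|x_{n+1}-x_n\|$. This gives (H2), and Theorem 4.2 applies. □

The case $g_i=0$ includes cyclic coordinate gradient descent. The case $q=1$ is the variable metric forward–backward method, with no relation imposed between successive metrics.

## 5 Examples

The first example shows that Theorem 4.1 does not extend to all admissible complete CAT(1) spaces. It fails on a compact one, with quadratic perturbations which tend to a radial one. Recall that $\{x_n\}$ is Δ-convergent to $x$ if $x$ is the unique asymptotic center of each of its subsequences [19]. A sequence with two distinct cluster points is therefore not Δ-convergent.

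**Example 5.1.** In $\mathbb R\oplus\ell^2$, let

$$X=\Big\{(t,z):|t|\le\tfrac14,\ 0\le z^i\le\tfrac1{4i}\ \ (i\ge1)\Big\},\qquad f(t,z)=\frac12\sum_{i\ge1}4^{-i}(z^i)^2 .$$

The set $X$ is compact and convex, with diameter less than $1$. Hence it is an admissible complete CAT(1) space.

Define $z_n^i=(1+4^{-i})^{-(n-1)}/(4i)$ and $s_n=\|z_n-z_{n+1}\|$. Then $(0,z_n-z_{n+1})=\nabla f(t,z_{n+1})$ for every $t$, and $0<s_n<1/10$. Between $n=4^i+1$ and $n=4^{i+1}+1$, the $i$th coordinate decreases by at least $(e^{-1}-2^{-4})/(4i)$. Therefore $\sum_ns_n=\infty$. Put

$$\eta_n=\pm\frac1{2(1+s_1+\dots+s_n)},\qquad t_1=0,\qquad t_{n+1}=t_n-\eta_ns_n .$$

Then $\eta_n\to0$, while $\sum_n|\eta_n|s_n=\infty$ by the Abel–Dini theorem. Choose the signs so that $t_n$ increases until it reaches $1/8$, then decreases until it reaches $-1/8$, and so on. The points $x_n=(t_n,z_n)$ stay in $X$ and have at least two cluster points.

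Let $e_0=(1,0)$ and $v_n=(0,z_n-z_{n+1})/s_n$, and set

$$M_n=I+\eta_n(e_0\otimes v_n+v_n\otimes e_0),\qquad c_n(y,x)=\tfrac12\langle M_n^{-1}(y-x),y-x\rangle .$$

Then $d^2/3\le c_n\le d^2$, and $M_n\to I$ in norm. Moreover $x_n-x_{n+1}=M_n\nabla f(x_{n+1})$. Thus $x_{n+1}$ is the unique solution of (1.1) with $\lambda_n=1$, and $\{x_n\}$ is not Δ-convergent.

The second example shows that the constant $\delta$ must be uniform, even in the plane.

**Example 5.2.** On $\mathbb R^2$, let $f(t,z)=z^2/2$, and put

$$x_n=\Big(\frac{(-1)^n}2,\,2^{-n}\Big),\qquad\eta_n=(-1)^n2^{n+1},\qquad M_n=\begin{pmatrix}1+2\eta_n^2&\eta_n\\ \eta_n&1\end{pmatrix}.$$

Then $M_n\ge I/2$ and $x_n-x_{n+1}=M_n\nabla f(x_{n+1})$. Define $c_n$ from $M_n$ as in Example 5.1. Then $c_n\le d^2$, each $c_n$ is $\delta_n$-round for some $\delta_n>0$, and $\{x_n\}$ satisfies (1.1) with $\lambda_n=1$. This bounded sequence does not converge.
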